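\documentclass[11pt,envcountsame,envcountsect]{llncs}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,xspace}

\newcommand{\CPDLreg}{CPDL$_{reg}$\xspace}
\newcommand{\CReg}{REG$^c$\xspace}
\newcommand{\EXPTIME}{\textsc{ExpTime}\xspace}
\newcommand{\dia}[1]{\langle#1\rangle}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\mx}{\mathrm{max}}

\title{Deciding When Iteration Can Be Eliminated from Converse-PDL with Context-Free Inclusion Axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
We prove that it is decidable whether iteration can be eliminated from Converse-PDL with a given finite set of context-free inclusion axioms. It can be eliminated iff the logic is compact, iff the underlying grammar logic with converse is locally tabular, iff the $\mu$-calculus with converse collapses to modal logic over the models of the axioms. For regular axioms given with their finite automata, as in \CPDLreg, the problem is coNP-complete. Each fixed regular set of axioms falls under a dichotomy: either iteration can be eliminated and satisfiability is NP-complete, or satisfiability is \EXPTIME-complete and the alternation hierarchy of the $\mu$-calculus does not collapse at any level.
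\end{abstract}

\section{Introduction}

This paper concerns the expressive power of \CPDLreg~\cite{DNS11}, which adds a regular set of inclusion axioms $\varrho_1\circ\cdots\circ\varrho_k\subseteq\sigma$ to propositional dynamic logic with converse (CPDL). Its fragment without compound programs is the regular grammar logic with converse \CReg~\cite{DN05}. Nguyen~\cite{Nguyen11} gave a cut-free \EXPTIME tableau procedure for \CPDLreg. The procedure must check that eventualities are fulfilled, and he observes that \CReg does not need this check.

We ask for which axioms the combination is really stronger than the grammar logic. Axioms can make iteration superfluous: if $\sigma$ is transitive then $\sigma^*$ equals $\top?\cup\sigma$. The same axiom, however, does not help with $(\sigma;\sigma^-)^*$. When can \emph{every} iteration be eliminated, and can this be recognized from the axioms? Our answers are as follows.
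\begin{itemize}
\item For any finite set of context-free inclusion axioms, iteration can be eliminated iff every sufficiently long walk can be shortened in a certain way. This is also equivalent to compactness, to local tabularity, and to the collapse of the $\mu$-calculus with converse to modal logic (Theorem~\ref{thm:criterion}). These conditions are decidable (Theorem~\ref{thm:decidable}).
\item For regular axioms there is nothing between this collapse and the opposite extreme. If iteration cannot be eliminated then one iteration-free program can encode arbitrary graphs, satisfiability is \EXPTIME-complete, and the alternation hierarchy is infinite (Theorem~\ref{thm:dichotomy}). Otherwise satisfiability is NP-complete. Unless $\mathrm{NP}={}$\EXPTIME, this identifies the individual logics for which the bound of~\cite{Nguyen11} is tight.
\item For regular axioms given with their automata, deciding whether iteration can be eliminated is coNP-complete (Theorem~\ref{thm:conp}).
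\end{itemize}
Throughout, the language contains the converse of every atomic program.

Alberucci and Facchini~\cite{AF09} proved that the $\mu$-calculus collapses to modal logic over S5 frames. Pacheco~\cite{Pacheco25} proved that its hierarchy is strict over non-trivial fusions, whose modalities do not interact, and asked when the collapse occurs over multimodal frames. Our results answer this for all context-free grammar logics with converse. For local tabularity, Shapirovsky and Shehtman~\cite{SS16} showed that a \emph{reducible path property} is necessary, and Shapirovsky and Sliusarev~\cite{SS24} showed that it is not sufficient in general. Our condition on walks is a multimodal variant of it. It is also an analogue, for alphabets with converse, of the unavoidability condition by which Bucher, Ehrenfeucht and Haussler~\cite{BEH85} characterized the non-erasing context-free derivation relations that are well-quasi-orders. Complexity classifications for Horn conditions on a single modality without converse are given in~\cite{HS08,MO12}. We borrow arguments from the theory of tree-depth~\cite{NO06}, and the diagonalization behind the alternation hierarchy~\cite{Bradfield98,Arnold99}.

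Section~\ref{sec:prel} fixes the notation. Section~\ref{sec:criterion} states the criterion and the dichotomy, which are proved in Section~\ref{sec:proofs}. Sections~\ref{sec:conp} and~\ref{sec:general} give the decision procedures for regular and for arbitrary axioms. Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prel}

Let $\Sigma_+$ be a finite non-empty set of atomic programs and let $\Sigma=\Sigma_+\cup\{\sigma^-\mid\sigma\in\Sigma_+\}$, with $(\sigma^-)^-=\sigma$. The converse of a word $u=\varrho_1\ldots\varrho_k$ is $u^-=\varrho_k^-\ldots\varrho_1^-$.

A \emph{system} is a symmetric context-free semi-Thue system over $\Sigma$. That is, it is a finite set $S$ of rules $\sigma\to u$, with $\sigma\in\Sigma$ and $u\in\Sigma^*$, which contains with each rule its \emph{mirror} $\sigma^-\to u^-$. We write $L_\sigma$ for the set of words derivable from $\sigma$, including $\sigma$ itself, so that $L_{\sigma^-}=L_\sigma^-$. We write $m$ for the maximum of $2$ and the lengths of the right-hand sides. The system is \emph{regular} if each $L_\sigma$ is recognized by a finite automaton $\mathbf{A}_\sigma$. In that case $c$ denotes the total number of states of these automata.

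Formulas and programs of CPDL are given by
\[
\varphi ::= \top\mid p\mid\lnot\varphi\mid\varphi\lor\varphi\mid\dia{\alpha}\varphi,
\qquad
\alpha ::= \sigma\mid\alpha;\alpha\mid\alpha\cup\alpha\mid\alpha^*\mid\alpha^-\mid\varphi?
\]
and are interpreted in Kripke models as usual~\cite{HKT00}. A word $u$ is interpreted in $M$ as the composition $u^M$ of the relations of its letters. An \emph{$S$-model} satisfies $u^M\subseteq\sigma^M$ for all rules $\sigma\to u$ of $S$. Adding mirrors does not change the models, so every finite set of inclusion axioms is represented by a system.

The logic of $S$-models is $\mathrm{CPDL}(S)$. Its \emph{satisfiability problem} asks, for finite sets $X$ and $\Gamma$ of formulas, whether some $S$-model satisfies $X$ at some state and $\Gamma$ at all states. For regular $S$ it is in \EXPTIME~\cite{DNS11,Nguyen11}. Formulas or programs are \emph{$S$-equivalent} if they agree in all $S$-models. The logic is \emph{compact} if a set of formulas holds at a state of an $S$-model whenever each of its finite subsets does.

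A formula is \emph{modal} if all its programs are letters of $\Sigma$. Every formula without iteration is equivalent to a modal one. The modal logic of $S$ is \emph{locally tabular} if, over each finite set of propositions, there are finitely many modal formulas up to $S$-equivalence.

The \emph{$\mu$-calculus} extends modal formulas with fixpoints, and thus has converse. We use three standard facts (see~\cite{BW18}).
\begin{itemize}
\item CPDL translates into the alternation-free fragment.
\item A formula $\psi$ holds at $x$ iff the verifier wins its evaluation game from $(x,\psi)$. This is a parity game on pairs of a state and a subformula, whose moves follow the syntax of $\psi$ and the edges of the model. The owner and priority of a pair depend only on the subformula and the propositions true at the state. The priorities are bounded in terms of the alternation depth of~$\psi$.
\item For each $d$, a formula $W_d$ with one atomic program defines the verifier's winning region in all parity games with priorities at most $d$. A player who cannot move loses.
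\end{itemize}

An \emph{edge} of $M$ is a triple $(x,y,\sigma)$ with $(x,y)\in\sigma^M$. A \emph{walk} with \emph{label} $w=w_0\ldots w_{n-1}$ is a sequence of edges $(v_i,v_{i+1},w_i)$, $0\le i<n$, called its \emph{steps}. We write $P_w$ for the model on $\{0,\ldots,n\}$ whose only edges are the steps $(i,i+1,w_i)$ and their converses. The \emph{closure} $M^S$ of a model $M$ interprets $\sigma$ as $\bigcup_{u\in L_\sigma}u^M$.

The following facts are immediate from the definitions (cf.~\cite{DN05}) and will be used without mention. The closure $M^S$ is an $S$-model. In an $S$-model, $u^M\subseteq\sigma^M$ for all $u\in L_\sigma$. Pulling the relations of an $S$-model back along any map gives an $S$-model. In particular, induced submodels of $S$-models are $S$-models.

\section{A Criterion for Eliminating Iteration}\label{sec:criterion}

\begin{definition}
A \emph{repeat} of a walk $v_0,\ldots,v_n$ with label $w$ in $M$ is a pair of steps $i<j$ such that $w_i=w_j$ and $(v_i,v_{j+1})\in w_i^M$. A system $S$ is \emph{bounded} if there is $N$ such that every walk with $N$ steps in an $S$-model has a repeat.
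\end{definition}

For regular systems, boundedness will be tested by a property of single words.

\begin{definition}
Let $w$ be a word of length $n\ge1$ and let $e=(i,j,\sigma)$ be an edge of $P_w^S$. A \emph{route} of $e$ is a walk from $i$ to $j$ in $P_w$ with label in $L_\sigma$. The \emph{range} of $e$ is the interval of points visited by its routes. The edge is \emph{dominant} if its range is $\{0,\ldots,n\}$. The word $w$ is \emph{dominated} if one of its steps $(i,i+1,w_i)$ is dominant.
\end{definition}

\begin{example}
Let $\Sigma_+=\{\sigma\}$, and leave mirrors implicit. For transitivity, $\sigma\to\sigma\sigma$, we have $L_\sigma=\sigma^+$, and $\sigma\sigma^-$ is not dominated. If we add the Euclidean rule $\sigma\to\sigma^-\sigma$ then $L_\sigma=\Sigma^*\sigma$. A route of a $\sigma$-step can now visit all points before taking that step, so every step of every word is dominant.

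Next, let the rules $\sigma_i\to\varepsilon$, $\sigma_i\to\sigma_i^-$ and $\sigma_i\to\sigma_i\sigma_i$ make $\sigma_1$ and $\sigma_2$ equivalence relations. The word $\sigma_1\sigma_2$ is not dominated. After adding $\sigma_2\to\sigma_1$, any step whose letter has the largest index in its word is dominant.
\end{example}

\begin{theorem}[Criterion]\label{thm:criterion}
For any system $S$, the following are equivalent:
\begin{enumerate}
\item $S$ is bounded;
\item every program is $S$-equivalent to a program without iteration;
\item every CPDL formula is $S$-equivalent to a modal formula;
\item $\mathrm{CPDL}(S)$ is compact;
\item the modal logic of $S$ is locally tabular;
\item every formula of the $\mu$-calculus is $S$-equivalent to a modal formula.
\end{enumerate}
For each fixed bounded $S$, the satisfiability problem of $\mathrm{CPDL}(S)$ is NP-complete.
\end{theorem}

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
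A regular system $S$ is bounded iff every non-empty word is dominated. If $S$ is regular and unbounded then:
\begin{enumerate}
\item the satisfiability problem of $\mathrm{CPDL}(S)$ is \EXPTIME-complete;
\item no fragment of bounded alternation depth is as expressive over $S$-models as the whole $\mu$-calculus;
\item modal formulas, CPDL and the $\mu$-calculus have strictly increasing expressive power over $S$-models.
\end{enumerate}
\end{theorem}

\section{Proofs of the Criterion and the Dichotomy}\label{sec:proofs}

\subsection{Bounded Systems}

A relation $R$ is \emph{difunctional} if $R\circ R^{-1}\circ R\subseteq R$. It is then a union of non-empty rectangles $A\times B$, called \emph{blocks}, with pairwise disjoint first components and pairwise disjoint second components. Two pairs $(x,y),(x',y')\in R$ lie in the same block iff $(x,y')\in R$.

Call $S$ \emph{difunctional} if every $\sigma^M$ is difunctional in every $S$-model $M$. Equivalently, for each $\sigma$ there is a walk from $0$ to $3$ in $P_{\sigma\sigma^-\sigma}$ with label in $L_\sigma$. For such $S$, a repeat is a pair of steps with the same letter in the same block.

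\begin{lemma}\label{lem:difun}
Every bounded system is difunctional.
\end{lemma}

\begin{proof}
Let $w=(\sigma\sigma^-)^N$, with $N$ as in the definition of boundedness. The walk $0,\ldots,2N$ has a repeat $i<j$ in $P_w^S$. Put $\tau=w_i$. Then $j-i$ is even, and $P_w$ has a walk from $i$ to $j+1$ with label in $L_\tau$. As $\tau\in\{\sigma,\sigma^-\}$, it suffices to show that $\tau^M$ is difunctional in any $S$-model $M$.

Let $(x,y),(x',y),(x',y')\in\tau^M$. Map a point $t\le i+1$ to $x$ if $t-i$ is even and to $y$ otherwise. Map a point $t\ge i+2$ to $x'$ if $t-i$ is even and to $y'$ otherwise. This is a homomorphism from $P_w$ to $M$ sending $i$ to $x$ and $j+1$ to $y'$. Hence $(x,y')\in\tau^M$.
\qed
\end{proof}

For the next three lemmas fix a bounded $S$ with bound $N$, and put $h=2N+1$. For an $S$-model $M$, define a digraph $H(M)$. Its vertices are the states of $M$ and, for each $\sigma\in\Sigma_+$, the blocks of $\sigma^M$, tagged with $\sigma$. A block $A\times B$ has an arc from each state of $A$ and an arc to each state of $B$. Paths, neighbours and connectedness refer to the underlying undirected graph. A state has at most $|\Sigma|$ neighbours.

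\begin{lemma}\label{lem:paths}
Every simple path of $H(M)$ has at most $h$ vertices. Consequently, if every vertex selects at most $t$ neighbours, then at most $(t+1)^h$ vertices can be reached from a given vertex by following selections.
\end{lemma}

\begin{proof}
A longer path contains a subpath from a state to a state through $N$ distinct blocks. Two neighbours of a $\sigma$-block are joined, using only that block and its converse, by a walk labelled $\sigma$, $\sigma^-$, $\sigma\sigma^-$ or $\sigma^-\sigma$. Concatenating these walks gives a walk with at least $N$ steps and no repeat, a contradiction. For the second claim, every reachable vertex is reached along a simple path.
\qed
\end{proof}

\begin{lemma}\label{lem:elim}
Every program is $S$-equivalent to one without iteration, and the satisfiability problem of $\mathrm{CPDL}(S)$ is NP-complete.
\end{lemma}

\begin{proof}
Given $\alpha$, push converses down to the letters. By induction, assume that its tests have no iteration. View $\alpha$ as a finite automaton over letters and tests, with $k$ transitions. For $(x,y)\in\alpha^M$, take a shortest accepting computation from $x$ to $y$.

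Two moves by the same $\sigma$-transition cannot lie in the same block, since we could then go from the start of the first directly to the end of the second. So the computation passes through each block of $H(M)$ at most $k$ times. The subgraph it traverses is connected and has degrees at most $2k+|\Sigma|$. By Lemma~\ref{lem:paths} there are at most $k(2k+|\Sigma|+1)^h$ moves by letters. No test transition is used twice without such a move in between. Hence the length of the computation is at most a number $\ell$ that is polynomial in $k$. Thus $\alpha$ is $S$-equivalent to the union of the accepted words of length at most $\ell$.

It follows that $\dia{\alpha}\varphi$ is $S$-equivalent to the disjunction of $\varphi_{q,\ell}$ over the initial states $q$. Here $\varphi_{q,0}$ is $\varphi$ if $q$ is accepting and $\lnot\top$ otherwise, and
\[
\varphi_{q,t+1}=\varphi_{q,0}\lor\bigvee\{\dia{\omega}\varphi_{q',t}\mid(q,\omega,q')\text{ is a transition}\},
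\]
with $\dia{\psi?}\xi$ read as $\psi\land\xi$. So $X$ and $\Gamma$ can be replaced by modal formulas with polynomially many distinct subformulas.

Take an $S$-model that satisfies $\Gamma$ everywhere and $X$ at $x$. Let each state select all its neighbours. Let each block $A\times B$ select, for each subformula, one state of $A$ and one state of $B$ satisfying it, whenever they exist. By Lemma~\ref{lem:paths}, polynomially many states are reachable from $x$. They induce an $S$-model in which, by induction, all subformulas keep their truth values. Such a model can be guessed and checked in polynomial time. Hardness is inherited from propositional logic.
\qed
\end{proof}

\begin{lemma}\label{lem:tabular}
The modal logic of $S$ is locally tabular.
\end{lemma}

\begin{proof}
We adapt the finiteness argument for graphs of bounded tree-depth~\cite{NO06}. A \emph{morphism} of coloured digraphs will be a colour-preserving surjection that is a bounded morphism both for arcs and for reversed arcs. We claim that for each $g$ and each finite set of colours there is a finite list of finite coloured digraphs with this property: every connected coloured digraph whose simple paths have at most $g$ vertices has a morphism onto a member of the list.

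The case $g=0$ is vacuous. For the induction step we may assume that there is a simple path $Q$ with $g$ vertices. Any two longest paths of a connected graph meet, so after deleting $Q$ all simple paths have fewer than $g$ vertices. Add to the colour of each remaining vertex its arcs to and from $Q$. Apply the inductive assumption to each component, keep one copy of each image that occurs, and put $Q$ back with the arcs recorded in the colours. This gives a morphism onto a digraph of bounded size, and proves the claim.

Fix finitely many propositions. Colour each state of $H(M)$ by those it satisfies, and each block by its letter. A modality $\dia{\sigma}$ amounts to following two arcs, or two reversed arcs, through a vertex of a given colour. So the modal formulas true at a state are determined by its image in a member of the list. There are finitely many such images, and hence finitely many inequivalent formulas.
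\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:criterion}]
Lemmas~\ref{lem:elim} and~\ref{lem:tabular} give $1\Rightarrow2$, $1\Rightarrow5$ and the last assertion. The implications $2\Rightarrow3$ and $6\Rightarrow3$ are clear. First-order compactness gives $3\Rightarrow4$, since modal formulas and inclusion axioms are first-order expressible.

For $5\Rightarrow6$, eliminate fixpoints from the inside out, treating free variables as propositions. The finite approximants of a fixpoint are modal formulas over finitely many propositions. They form a monotone sequence, so two consecutive ones are $S$-equivalent, and these define the fixpoint.

For $4\Rightarrow1$, suppose that $S$ is unbounded and let $\alpha=\bigcup_{\sigma\in\Sigma}(p_\sigma?;\sigma;q_\sigma?)$. Given $n$, take a walk with $n$ steps, label $w$ and no repeat, and pull its model back to $\{0,\ldots,n\}$. Let $p_\sigma$ hold at $i$ iff $w_i=\sigma$, let $q_\sigma$ hold at $j$ iff $w_{j-1}=\sigma$, and let $p$ hold only at $n$. Then $\alpha$ leads from each $i<n$ to $i+1$ and to no larger point. So every finite subset of the unsatisfiable set $\{\dia{\alpha^*}p\}\cup\{\lnot\dia{\alpha}^kp\mid k\ge0\}$ is satisfiable in an $S$-model.
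\qed
\end{proof}

\subsection{Dominant Steps}

\begin{lemma}\label{lem:range}
Let $e=(i,j,\sigma)$ be an edge of $P_w^S$.
\begin{enumerate}
\item If a walk from $i$ to $j$ in $P_w^S$ has its label in $L_\sigma$, then the range of $e$ contains the range of each of its steps.
\item If the range of $e$ contains $t$ and $t+1$, then it contains the range of the step $(t,t+1,w_t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replacing each step of the walk by any of its routes gives a route of $e$, which proves~1. Under the assumption of~2, some route of $e$ uses the step $(t,t+1,w_t)$ or its converse. These two edges have the same range, so 1 applies.
\qed
\end{proof}

\begin{lemma}\label{lem:dominated}
If $S$ is regular and every non-empty word is dominated, then every walk with $2^c$ steps in an $S$-model has a repeat.
\end{lemma}

\begin{proof}
Let $w$ be the label of the walk. Choose a dominant step of $w$, delete it, and pass to the longer of the two remaining factors. Continuing in this way gives nested non-empty factors of lengths at least $2^c,2^{c-1},\ldots,1$, and $c+1$ distinct steps, each dominant in its own factor. Let $k$ be a point of the last factor.

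Each chosen step has a route through $k$. Fix an accepting run of the automaton of its letter on this route, and record the state at one visit to $k$. Two steps $i<j$ have the same letter $\sigma$ and the same recorded state. Following the first route up to that visit and the second from there on, we get a walk from $i$ to $j+1$ in $P_w$ with label in $L_\sigma$. Hence $i<j$ is a repeat.
\qed
\end{proof}

The next two lemmas do not need regularity.

\begin{lemma}\label{lem:encode}
Suppose that some non-empty word is not dominated. Then there is a program $\theta$ without iteration such that every model $K$ with one relation $R$ can be turned into an $S$-model $M(K)$ with $\theta^{M(K)}=R$. The states of $K$ keep their values of all propositions not occurring in $\theta$.
\end{lemma}

\begin{proof}
Let $w$ be such a word, of length $n$, and let $k$ be its first step whose range contains $n$. By Lemma~\ref{lem:range}, this range contains the ranges of all later steps. Since it does not contain $0$, we have $0<k<n$, and
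\begin{equation}\label{eq:cut}
\text{routes of steps $i<k$ avoid $n$, while routes of steps $i\ge k$ avoid $0$.}
\end{equation}

Take the states $v$ of $K$ and a copy $v'$ of each. A \emph{link} from $v$ to $u'$ is a copy of $P_w$ with first point $v$, last point $u'$ and new interior points. Form a model $B$ by adding a link from $v$ to $v'$ for each $v$, and a further link from $v$ to $u'$ for each $(v,u)\in R$. Let $q$ hold exactly at the interior points of the links of the second kind, and let $p_i$ hold exactly at the points in position $i$. Put $M(K)=B^S$ and
\[
\gamma(\varphi)=p_0?;w_0;p_1?;\ldots;w_{k-1};(p_k\land\varphi)?;w_k;\ldots;w_{n-1};p_n?.
\]

A $w_i$-edge of $B^S$ from position $i$ to position $i+1$ comes from a walk in $B$ whose sequence of positions is a route of step $i$. Consider an execution of $\gamma(\varphi)$ from $v$ to $u'$, and let $z$ be its point in position $k$. By~(\ref{eq:cut}), $z$ is joined in $B$ to $v$ without visiting position $n$, and to $u'$ without visiting position $0$. So the link containing $z$ leads from $v$ to $u'$. Hence $\gamma(q)$ denotes $\{(v,u')\mid(v,u)\in R\}$ and $\gamma(\lnot q)$ denotes the set of all pairs $(v,v')$. Take $\theta=\gamma(q);\gamma(\lnot q)^-$.
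\qed
\end{proof}

\begin{lemma}\label{lem:alternation}
If some non-empty word is not dominated, then no fragment of bounded alternation depth is as expressive over $S$-models as the whole $\mu$-calculus.
\end{lemma}

\begin{proof}
Suppose that some such fragment is, and let $d$ bound the priorities in its evaluation games. Substitute $\theta$ for the atomic program of $\lnot W_d$, choosing the propositions of $\theta$ to be new. Let $\psi$ be an $S$-equivalent formula of the fragment. As in~\cite{Arnold99}, we construct a game that describes its own evaluation.

Fix a position $r$, owned by the verifier and of priority $0$. For a game $K$ containing $r$, let $\Phi(K)$ be the evaluation game of $\psi$ on $M(K)$, extended by $r$ and a single move from $r$ to $(r,\psi)$. Adding positions and moves to $K$ only adds states and edges to $M(K)$, and so only adds positions and moves to $\Phi(K)$. Each position or move of $\Phi(K)$ arises from a finite part of $K$.

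Let $K_0$ consist of $r$ alone, with no moves. Then the union $K$ of the increasing chain $K_0,\Phi(K_0),\Phi^2(K_0),\ldots$ satisfies $\Phi(K)=K$. Thus the verifier wins $K$ from $r$ iff $\psi$ holds at $r$ in $M(K)$. By Lemma~\ref{lem:encode}, this is so iff $W_d$ fails at $r$ in $K$, that is, iff the verifier does not win from $r$. This is a contradiction.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:dichotomy}]
If all non-empty words are dominated then $S$ is bounded by Lemma~\ref{lem:dominated}. Otherwise Lemma~\ref{lem:alternation} gives assertion~2. By Theorem~\ref{thm:criterion}, $S$ is then unbounded and CPDL is stronger than modal logic. Since CPDL is alternation-free, assertion~3 follows.

Satisfiability in PDL with one atomic program is \EXPTIME-hard~\cite{FL79}. By Lemma~\ref{lem:encode}, substituting $\theta$ for that program turns a satisfiable formula into one satisfiable in an $S$-model. The converse follows by interpreting the atomic program as $\theta$. With the upper bound of~\cite{DNS11,Nguyen11}, this gives assertion~1.
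\qed
\end{proof}

\section{A coNP Decision Procedure for Regular Systems}\label{sec:conp}

As in~\cite{Nguyen11}, a regular system is given together with automata for the languages $L_\sigma$. We first show that only short words have to be examined.

\begin{lemma}\label{lem:short}
Let $S$ be regular and difunctional. If some non-empty word is not dominated, then there is such a word of length at most $c(m+1)+1$.
\end{lemma}

\begin{proof}
Let $w$ be a shortest such word and suppose that its length $n$ is at least $c(m+1)+2$.

First, every edge $(i,j,\sigma)$ of $P_w^S$ with $|i-j|\ge2$ is dominant. To see this, assume by symmetry that $i<j$, and replace the steps of $w$ between $i$ and $j$ by this edge. The label of the resulting walk is shorter than $w$, so it has a dominant step. The routes of that step map to walks in $P_w^S$, and these visit $0$ and $n$. By Lemma~\ref{lem:range}, the corresponding edge of $P_w^S$ is dominant. It is not a step of $w$, so it is $(i,j,\sigma)$.

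Second, the range of step $0$ contains $n-1$. Indeed, by minimality, the range of some step $i$ contains $[0,n-1]$ and the range of some step $j$ contains $[1,n]$. If $i\ge1$ then step $j$ is dominant by Lemma~\ref{lem:range}.

Take a route of step $0$ through $n-1$ and a derivation tree of its label from $w_0$. Each node of the tree determines an edge of $P_w^S$, given by its letter and the endpoints of the part of the route that it derives. By Lemma~\ref{lem:range} none of these edges is dominant, so each has endpoints at distance at most $1$. Follow the branch from the root to the leaf at which the route first moves from $n-2$ to $n-1$. Every edge on this branch has a route through $n-1$. Their starting points go from $0$ to $n-2$ and change by at most $m-1$ at a time.

For $t=0,\ldots,c$, choose the first edge on the branch whose starting point is at least $t(m+1)$. The chosen starting points are at mutual distance at least $3$. As in Lemma~\ref{lem:dominated}, two chosen edges $e=(i,j,\sigma)$ and $(i',j',\sigma)$ have accepting runs that visit $n-1$ in the same state. Exchanging the ends of these runs shows that $f=(i,j',\sigma)$ and $(i',j,\sigma)$ are edges. Since $|i-j'|\ge2$, the edge $f$ is dominant.

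By difunctionality, $P_{\sigma\sigma^-\sigma}$ has a walk from $0$ to $3$ with label in $L_\sigma$. Mapping $0,1,2,3$ to $i,j',i',j$ turns it into a walk from $i$ to $j$ in $P_w^S$ that uses $f$. By Lemma~\ref{lem:range}, $e$ is dominant, a contradiction.
\qed
\end{proof}

\begin{lemma}\label{lem:hard}
From a propositional formula in conjunctive normal form one can compute, in polynomial time, a regular system with its automata that is bounded iff the formula is unsatisfiable.
\end{lemma}

\begin{proof}
Let the variables be $1,\ldots,n$, with $n\ge1$. Put $X_0=\{a\}$, $X_{n+1}=\{b\}$ and $X_i=\{t_i,f_i\}$ for $1\le i\le n$, where $t_i$ and $f_i$ stand for the two values of variable $i$. For a clause $C$, let $Y_{C,i}\subseteq X_i$ consist of the values that make no literal of $C$ true.

A letter of $X_i$ leads from \emph{sort} $i$ to sort $i+1$, and its converse leads back. Call all these letters \emph{sorted}, and call them \emph{inner} if $1\le i\le n$. A word of sorted letters is \emph{well sorted} if each letter starts in the sort where the previous one ends. We also use auxiliary atomic programs $\upsilon$ and $\nu_{C,i}$ for $1\le i\le n$, and write $\nu_{C,0}$ for $\upsilon$. The system consists of the following rules and their mirrors, where $y$ ranges over sorted letters.
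\begin{enumerate}
\item $a\to aa^-a$ and $b\to bb^-b$. Also $y\to yzz'$ whenever $z,z'$ are inner and $yzz'$ is well sorted and ends in the same sort as $y$.
\item $\upsilon\to\varepsilon$ and $\upsilon\to\upsilon\tau$ for all $\tau\in\Sigma$. Also, for $1\le i\le n$, the rule $\nu_{C,i}\to\upsilon\nu_{C,i}$ and the rules $\nu_{C,i}\to\nu_{C,i-1}x$ for $x\in Y_{C,i}$.
\item $y\to\nu_{C,n}\upsilon$. Also $y\to\upsilon zz'\upsilon$ whenever $z,z'$ are sorted and $zz'$ is not well sorted.
\end{enumerate}

\emph{The automata.} Let $G_y$ be the set of words derivable from $y$ by the first group and its mirrors. For inner $y$ it consists of the well-sorted words $uyu'$ of inner letters in which each of $u$ and $u'$ is empty or ends in the sort where it starts. The set $G_a$ consists of the well-sorted words from sort $0$ to sort $1$ without $b$ and $b^-$. Likewise, $G_b$ consists of those from sort $n+1$ to sort $n+2$ without $a$ and $a^-$. Each of these languages, and its converse, has an automaton with $O(n)$ states.

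Put $G_{C,i}=\bigcup_{x\in Y_{C,i}}G_x$. Let $E$ be the set of words over $\Sigma$ having a factor that, up to converse, is a pair of sorted letters that is not well sorted, or belongs to
\[
G_{C,1}\cdots G_{C,n}\qquad\text{or to}\qquad\nu_{C,j}\,G_{C,j+1}\cdots G_{C,n}
\]
for some $C$ and some $1\le j\le n$. The set $E$ contains the right-hand sides of the third group. It is also closed under rewriting: a rule of the first two groups applied inside such a factor leaves a factor of one of these forms, and a rule of the third group creates one. Since $L_\upsilon=\Sigma^*$, every word of $E$ is derivable from every sorted letter. Therefore
\[
L_y=G_y\cup E,\qquad
L_{\nu_{C,i}}=\Sigma^*\nu_{C,i}\ \cup\bigcup_{x\in Y_{C,i}}L_{\nu_{C,i-1}}L_x .
\]
Using one copy of the automaton for $L_{\nu_{C,i-1}}$ in the second equation, we obtain all the automata in polynomial time.

\emph{Correctness.} We use Theorem~\ref{thm:dichotomy}. Let $x_1,\ldots,x_n$ be a satisfying assignment and let $w=ax_1\ldots x_nb$. Labels of walks in $P_w$ are well sorted and use only the letters of $w$ and their converses. For each clause $C$ some $x_i$ is outside $Y_{C,i}$, so none of these labels is in $E$. Thus a route can cross the $a$-step only if it is a route of that step, and similarly for $b$. Hence $w$ is not dominated.

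Now let the formula be unsatisfiable and let $w$ be any non-empty word. A step carrying an auxiliary letter or its converse is dominant. So assume that all letters of $w$ are sorted. If $w\in E$ then any step is dominant, since a walk that traverses all of $w$ has its label in $E$. So assume that $w\notin E$. Then $w$ is well sorted.

The word $w$ cannot contain both a letter from $\{a,a^-\}$ and a letter from $\{b,b^-\}$. Otherwise, up to converse, it would have a factor of inner letters from sort $1$ to sort $n+1$. Cutting this factor at the first arrival at each sort shows that it lies in some $G_{x_1}\cdots G_{x_n}$ with $x_i\in X_i$. This assignment falsifies a clause, which gives $w\in E$.

By the description of the sets $G_y$, any step of $w$ with a letter from $\{a,a^-,b,b^-\}$ is therefore dominant. If there is no such step, then every step is dominant.
\qed
\end{proof}

\begin{theorem}\label{thm:conp}
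Given a regular system $S$ together with its automata, it is coNP-complete to decide whether iteration can be eliminated from $\mathrm{CPDL}(S)$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:difun} and~\ref{lem:short} and Theorem~\ref{thm:dichotomy}, $S$ is unbounded iff it is not difunctional or some non-empty word of length at most $c(m+1)+1$ is not dominated. Difunctionality and ranges are computed in polynomial time by reachability in products of a path $P_w$ with the automata. So boundedness is in coNP, and it is coNP-hard by Lemma~\ref{lem:hard}. Apply Theorem~\ref{thm:criterion}.
\qed
\end{proof}

\section{Deciding Boundedness without Regularity}\label{sec:general}

The test by dominant steps fails for non-regular systems. Take the rules $y\to yzz^-$ for $y,z\in\{\sigma,\sigma^-\}$, with their mirrors. Every step of every word is dominant. Yet $\ZZ$ with the successor relation is a model, and its walk $0,1,2,\ldots$ has no repeat. We show that such a periodic witness exists for every unbounded difunctional system.

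Assume that $S$ is difunctional. A \emph{shortcut} of a walk $v_0,v_1,\ldots$ with label $w$ is a pair $(i,j)$ with $j\ge i+2$ and $(v_i,v_j)\in w_i^M$. To \emph{take} it is to replace steps $i,\ldots,j-1$ by the step $(v_i,v_j,w_i)$, which lies in the block of step $i$. A walk is \emph{taut} if it has no shortcut. A taut walk has no repeat.

\subsection{Taut Walks}

For a sequence $d$ of numbers from a finite set, let $\mx_n(d)$ be its lexicographically greatest factor of length $n$. A sequence $d'_0,\ldots,d'_{l-1}$ with $l\ge n$ is an \emph{$n$-reduction} of $d$ if some factor of $d$ can be cut into $l$ non-empty pieces such that:
\begin{itemize}
\item $d'_t$ is at most the first entry of piece $t$, and strictly smaller if that piece has more than one entry;
\item among any $n$ consecutive pieces, one has more than one entry.
\end{itemize}
In that case
\begin{equation}\label{eq:lex}
\mx_n(d')<\mx_n(d).
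\end{equation}
Indeed, compare the factor of $d'$ starting at $t$ with the factor of $d$ starting at piece $t$. Their entries correspond up to the first long piece, where the inequality is strict.

The next lemma is in the spirit of the theorem of Galvin, Rival and Sands on induced paths~\cite{GRS82}.

\begin{lemma}\label{lem:taut}
For every $g\ge2$ there is $N$ with the following property. Suppose that the steps of a walk in an $S$-model have two colours, that there are at least $N$ steps, and that no two steps of the same colour form a repeat. Then, by taking shortcuts, one can obtain a walk that has a taut segment of $g$ steps.
\end{lemma}

\begin{proof}
Suppose that no such walk can be obtained. For $j\ge1$, let the \emph{weight} of position $j$ be the number of pairs $(\sigma,\kappa)$ such that some step $i<j$ has letter $\sigma$ and colour $\kappa$, and $(v_i,v_j)\in\sigma^M$. Weights lie between $1$ and $2|\Sigma|$. By the assumption on repeats, the pair contributed by step $j-1$ is contributed by no other step.

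Cut the walk into segments of $g$ steps and a shorter remainder, and take one shortcut in each full segment. Give each new step the colour of the first step it replaces. The assumption on repeats is preserved, since the new step has the letter and the block of that step. No surviving position gains weight, and the end of each shortcut loses weight. Hence the new sequence of weights, read backwards, is a $2g$-reduction of the old one read backwards, provided that it has at least $2g$ entries.

One round turns $l$ steps into at least $\lfloor l/g\rfloor$ steps. Put $D=(2|\Sigma|)^{2g}$ and $N=2g^{D+1}$. Then $D$ rounds are possible, and by~(\ref{eq:lex}) they give $D+1$ distinct values of $\mx_{2g}$. There are only $D$ possible values.
\qed
\end{proof}

From now on let $S$ be difunctional and unbounded, and ignore propositions. A \emph{line} is an $S$-model on $\ZZ$ together with letters $x_i$ such that the triples $(i,i+1,x_i)$ form a taut walk. A \emph{chord} is an edge $(i,j,\sigma)$ with $j\ge i+2$.

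A sequence of such structures \emph{converges} if it is eventually constant on every finite interval. We allow the structures to be defined on intervals that exhaust $\ZZ$, and to carry a marked subset. Every such sequence has a convergent subsequence. Limits preserve universal conditions, such as the axioms and tautness. By Lemma~\ref{lem:taut} there are arbitrarily long taut walks. Pulling them back to intervals centred at $0$ and taking a limit, we see that lines exist.

Let $\deg(i)$ be the number of letters on edges from $i$ to larger points. On any finite interval, the degrees in a limit are at most the degrees in almost all members of the sequence. So upper bounds on $\mx_n(\deg)$ pass to limits.

Let $z_n$ be the least value of $\mx_n(\deg)$ over all lines. In each line $\mx_n(\deg)$ is a prefix of $\mx_{n+1}(\deg)$. Hence a line attaining $z_n$ also attains $z_1,\ldots,z_{n-1}$. Taking a limit gives a line that attains every $z_n$, and we call such a line \emph{minimal}. Translates and limits of minimal lines are minimal.

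\begin{lemma}\label{lem:dense}
For every minimal line and every $n$ there is $g\ge2$ such that no increasing walk of $g$ steps with a chord among any $n$ consecutive steps is taut.
\end{lemma}

\begin{proof}
Suppose that there are arbitrarily long taut walks of this kind, and restrict the line to the points of one of them. No degree increases. If the walk leaves $i$ by a chord then $\deg(i)$ decreases, because the only $x_i$-successor of $i$ to its right is the deleted point $i+1$. So the degrees of the restriction, omitting its last point, form an $n$-reduction of the degrees of the line. By~(\ref{eq:lex}), they satisfy $\mx_n(\deg)<z_n$. A limit of these restrictions, renumbered and centred, is a line with $\mx_n(\deg)<z_n$, a contradiction.
\qed
\end{proof}

\begin{lemma}\label{lem:chains}
Let $(e_k)_{k\in\ZZ}$ be chords of a minimal line. Suppose that each ends no later than the next starts, and that consecutive starting points are at distance at most $n$. Then, for some $r$, there are arbitrarily long sequences $k_1<k_2<\cdots$ with consecutive differences at most $r$ whose chords have the same letter and lie in the same block.
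\end{lemma}

\begin{proof}
Call such a sequence an \emph{$r$-chain}. Suppose that, for each $r$, the first and last index of an $r$-chain differ by at most some $B(r)$. Take $g$ from Lemma~\ref{lem:dense} and $N$ from Lemma~\ref{lem:taut}. Define $r_N,\ldots,r_1$ in this order by
\[
r_s=\sum_{s<t\le N}(1+B(r_t)).
\]
Put $p_1=0$. For $t=1,\ldots,N$, let $q_t$ be the last index of an $r_t$-chain that starts at $p_t$ and cannot be extended to the right, and put $p_{t+1}=q_t+1$. For $s<t$ we have $0<p_t-q_s\le r_s$. Hence $e_{q_s}$ and $e_{p_t}$ differ in letter or in block.

Form a walk as follows. For each $t$, go from the start of $e_{p_t}$ to the end of $e_{q_t}$ by one chord in their common block, and then follow the steps of the line to the start of $e_{p_{t+1}}$. Give the chords one colour and the other steps another. No two of the chords form a repeat, and no two of the other steps do, since the line is taut.

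This walk has at least $N$ steps, is increasing, and has a chord among any $n$ consecutive steps. The last two properties survive taking shortcuts. So Lemma~\ref{lem:taut} contradicts Lemma~\ref{lem:dense}.
\qed
\end{proof}

\subsection{Periodic Walks}

A set $P\subseteq\ZZ$ is \emph{syndetic} if it meets every interval of some fixed length. Given a line and a set $P$, call a pair $(s,\sigma)$
\begin{itemize}
\item \emph{local} if, for each $p\in P$, all $\sigma$-successors of $p+s$ are at distance at most $1$ from $p+s$;
\item \emph{uniform} if all the points $p+s$ with $p\in P$ have the same set of $\sigma$-successors.
\end{itemize}

\begin{lemma}\label{lem:sites}
There are a minimal line and a syndetic set $P$ for which every pair $(s,\sigma)$ with $0\le s\le m$ is local or uniform.
\end{lemma}

\begin{proof}
Start with any minimal line and $P=\ZZ$, and treat the pairs one at a time. Both properties survive shrinking $P$, translating, and taking limits, so pairs already treated are not affected.

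Let $(s,\sigma)$ be the next pair. For $l\ge2$, let $Q_l$ consist of those $p\in P$ for which $p+s$ has a $\sigma$-successor at a distance between $2$ and $l$.

Suppose first that each $Q_l$ misses some interval of $2l+1$ points. Translate the centre of that interval to $0$ and take a limit as $l$ grows. The limit of $P$ is syndetic, and $(s,\sigma)$ is local.

Otherwise some $Q_l$ is syndetic. Thin it out to a syndetic set whose elements are at least $2l$ apart. For each remaining $p$, choose a chord $(p+s,j,\sigma)$ or $(j,p+s,\sigma^-)$ of length at most $l$. Lemma~\ref{lem:chains} gives arbitrarily large finite subsets of $P$, with a common bound on their gaps, whose chords have the same letter and block. Within each such subset, the points $p+s$ have the same $\sigma$-successors. Translate a middle element of each subset to $0$ and take a limit. The resulting set is syndetic, and $(s,\sigma)$ is uniform.
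\qed
\end{proof}

\begin{lemma}\label{lem:periodic}
If $S$ is difunctional and unbounded, then some $S$-model has an infinite taut walk with a periodic label $uuu\ldots$
\end{lemma}

\begin{proof}
Take a line $M$ and a set $P$ from Lemma~\ref{lem:sites}. The \emph{pattern} of $p$ is the restriction of $M$ to $[p,p+m]$, translated to $[0,m]$. There are finitely many patterns and $P$ is syndetic. So every interval of some fixed length contains two elements of $P$ that have the same pattern and are more than $m$ apart. By the pigeonhole principle there are $d>m$, a word $u$ of length $d$, and $p_0<p_1<\cdots$ such that:
\begin{itemize}
\item all the points $p_k$ and $p_k+d$ are in $P$ and have the same pattern;
\item the steps from $p_k$ to $p_k+d$ have label $u$;
\item $p_{k+1}\ge p_k+d+m+2$.
\end{itemize}

For $k\ge0$ let $I_k=[kd,(k+1)d+m]$, and let $\phi_k(i)=p_k+i-kd$ for $i\in I_k$. Images of different intervals are at distance at least $2$. A natural number lies in two intervals only if it is $kd+s$ with $k\ge1$ and $0\le s\le m$, and then its images are $p_{k-1}+d+s$ and $p_k+s$.

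Define a model $M'$ on $\mathbb{N}$ by putting $(i,j)\in\sigma^{M'}$ iff $(\phi_k(i),\phi_l(j))\in\sigma^M$ for some $k,l$ with $i\in I_k$ and $j\in I_l$. Call $(k,l)$ a \emph{witness} of this edge.

If the two images under a witness are at distance at least $2$, then every admissible pair $(k,l)$ is a witness. Indeed, if $i$ has two images, with offset $s$, then $(s,\sigma)$ is not local. It is therefore uniform, and the two images have the same $\sigma$-successors. The same argument applies to $j$ and $\sigma^-$. If instead the images are at distance at most $1$, then $k=l$ and $|i-j|\le1$. Any other interval containing both $i$ and $j$ then also gives a witness, because the patterns agree. We conclude:
\begin{enumerate}
\item[(a)] an edge of $M'$ with $|i-j|\ge2$ is witnessed by every admissible pair;
\item[(b)] an edge of $M'$ with $|i-j|\le1$ is witnessed by $(k,k)$ whenever $i,j\in I_k$.
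\end{enumerate}

Let $\sigma\to w$ be a rule and consider a walk with label $w$ in $M'$. Cut it at its steps of length at least $2$. The points of each piece are at mutual distance at most $m$, so they lie in one interval $I_k$. Map the piece by $\phi_k$. By (a) and (b), the result is a walk with label $w$ in $M$. Its endpoints are related by $\sigma^M$, so the original endpoints are related by $\sigma^{M'}$. Thus $M'$ is an $S$-model.

The points $0,1,2,\ldots$ form a walk in $M'$ with label $uuu\ldots$ Suppose that $(i,j)$ is a shortcut of it, and put $k=\lfloor i/d\rfloor$ and $l=\lfloor j/d\rfloor$. By (a), $(\phi_k(i),\phi_l(j))$ is a shortcut of the line $M$, which is impossible.
\qed
\end{proof}

For a non-empty word $u$, let $Z_u$ be the model on $\ZZ$ whose only edges are the steps $(i,i+1,u_{i\bmod|u|})$ and their converses. The procedure for an arbitrary system $S$ is as follows.
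\begin{enumerate}
\item If $S$ is not difunctional, return ``unbounded''.
\item For $N=1,2,\ldots$:
\begin{enumerate}
\item if the walk $0,\ldots,N$ with label $w$ has a repeat in $P_w^S$ for every $w\in\Sigma^N$, return ``bounded'';
\item if the steps of $Z_u$ form a taut walk in $Z_u^S$ for some $u\in\Sigma^N$, return ``unbounded''.
\end{enumerate}
\end{enumerate}

\begin{theorem}\label{thm:decidable}
Given any system $S$, it is decidable whether the equivalent conditions of Theorem~\ref{thm:criterion} hold.
\end{theorem}

\begin{proof}
The tests in Steps 1 and 2(a) ask whether a context-free language $L_\sigma$ meets the regular set of labels of walks between two points of a finite model. This is decidable.

For Step 2(b), fix $i$ with $0\le i<|u|$. Record a walk from $i$ in $Z_u$ as the sequence of its letters, each paired with its direction $+1$ or $-1$. These records form a regular language, and those with label in $L_{u_i}$ form an effectively context-free language. Its Parikh image is effectively semilinear~\cite{Parikh66}. So we can decide whether the directions in some record sum to at least $2$, that is, whether there is a shortcut from $i$.

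An answer in Step 1 is correct by Lemma~\ref{lem:difun}. An answer in Step 2(a) is correct because a repeat in $P_w^S$ is a repeat of every walk with label $w$ in an $S$-model. An answer in Step 2(b) is correct because taut walks have no repeats.

If $S$ is bounded then Step 2(a) eventually succeeds. If $S$ is difunctional and unbounded, take $u$ from Lemma~\ref{lem:periodic}. A shortcut in $Z_u^S$ comes from a finite walk in $Z_u$. Translated by a multiple of $|u|$ into $\mathbb{N}$, this walk would give a shortcut of the walk in that lemma. Hence Step 2(b) succeeds for $u$.
\qed
\end{proof}

\section{Conclusions}\label{sec:conc}

We have characterized the finite sets of context-free inclusion axioms over which CPDL is no stronger than the grammar logic with converse, and shown that they can be recognized. When such axioms are regular, a formula can be translated into \CReg, after which the tableau procedure of~\cite{Nguyen11} needs no check of eventualities. For all other regular axioms, iteration adds expressive power and the \EXPTIME bound is tight.

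Some questions are not settled here. The termination proof in Section~\ref{sec:general} uses limits and gives no complexity bound. For non-regular unbounded systems in which every non-empty word is dominated, we have not determined when CPDL is as expressive as the $\mu$-calculus. Finally, Lemma~\ref{lem:difun} needs all converses to be present, so our criterion does not cover languages with only some of them.

\end{document}
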